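# The Price of Small Denominators in Convex Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Guarantees for generalized fractional programming deteriorate with the quotient $\kappa$ between the largest and the smallest value of a denominator. We determine how much of this deterioration is necessary. The numerators are convex, the denominators are concave and positive, and either the former are nonnegative or the latter are affine. We measure accuracy against the range of the objective, and we count the first-order evaluations of an active ratio made by a deterministic method, not arithmetic operations. At a fixed relative accuracy below $1/2$, the optimal count on every $n$-dimensional polytope is asymptotically between $\frac12n(n+1)\ln\ln\kappa$ and $n(n+1)\ln\ln\kappa$. This improves exponentially on the $\ln\kappa$ dependence of classical cutting plane methods, which we show to be optimal on the Euclidean ball. For an arbitrary convex body of fixed dimension, the count is determined up to a logarithmic factor by a metric entropy of its Hilbert geometry. The method behind the new upper bounds needs no estimate of $\kappa$, and it stops with a certificate for the tolerance chosen by the user.

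**Keywords.** Generalized fractional programming, oracle complexity, error analysis, Hilbert metric, centerpoint

## 1 Introduction

A user who accepts an approximate solution needs to know how accurate it is and how much work that accuracy takes. For convex programming the answer is classical. At high accuracy, reducing the error to a fraction $\delta$ of the range of the objective takes $\Theta(n\ln(1/\delta))$ first-order evaluations, whatever the shape of the feasible region [Nemirovski and Yudin, 1983].

In this paper we ask the same question for the generalized fractional programming (GFP) problem, where the largest of several ratios is minimized. Here the smallest denominator $g_*$ enters the analysis. Birbil, Frenk and Zhang [2004] smooth the auxiliary problems in the method of Crouzeix, Ferland and Schaible [1985] and let the user select the smoothing parameter. Their error bound is proportional to $1/g_*$, and they point out that computing $g_*$ is NP-hard in general. The user therefore receives a guarantee that may be weak and that is hard to evaluate.

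Cutting plane methods do better. If no denominator varies by more than a factor $\kappa$, the center of gravity method needs $O(n\ln(\kappa/\delta))$ evaluations. This is the best dependence on $\kappa$ that we know of for the general class. Other complexity results count interior point steps on explicit data [Nesterov and Nemirovskii, 1995], or exactly solved auxiliary problems for a single ratio [Chen, Zheng and Xia, 2025].

Our main idea is to measure progress in the Hilbert metric of the feasible region $X$, where the regularity of the objective does not depend on $\kappa$. The number $\kappa$ only limits how close to the boundary we have to search. Let $H$ be the logarithm of the number of unit Hilbert balls needed to cover the resulting search region. For a fixed $\delta<1/2$ and large $\kappa$, the optimal number $Q$ of evaluations behaves as follows.

| Feasible region | Optimal number of evaluations |
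|---|---|
| Any polytope | $(\frac12-o(1))\,n(n+1)\ln\ln\kappa\le Q\le(1+o(1))\,n(n+1)\ln\ln\kappa$ |
| Euclidean ball, $n\ge2$, $\delta\le1/(36n)$ | $Q=\Theta(n\ln\kappa)$ |
| Any convex body, $n$ fixed | $\Omega(H/\ln H)\le Q\le O(H)$ |

Thus fractional programming, unlike convex programming, is sensitive to the shape of the boundary. Its dependence on $\kappa$ is exponentially worse on a disc than on a square. Our algorithm also certifies any tolerance selected by the user without computing or estimating $g_*$.

Three restrictions apply. First, we count evaluations only, and we do not claim that the points can be selected in polynomial time. Second, the bounds contain the logarithm of the range of the objective divided by the tolerance, as they must already for convex programs. The gain therefore concerns problems whose ratios stay moderate where the denominators are small, or whose optimal value controls the range (Example 3.1). Third, the lower bounds in the table are for deterministic methods that see one active ratio per evaluation. Section 4.4 shows that the exponential gap persists when all the functions are seen.

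Several ingredients come from earlier work. Cutting at a centerpoint of a general measure is the method of Basu and Oertel [2017]. The use of the Hilbert metric for positive problems goes back to Birkhoff [1957], and its volume growth on polytopes and other bodies is studied by Vernicos and Walsh [2021]. The closest algorithmic results known to us are the query bounds for fixed points of contractions by Chen, Li and Yannakakis [2024] and Haslebacher, Lill, Schnider and Weber [2025]. Through logarithmic coordinates, these are related to the nonlinear eigenvalue case $g_i(x)=x_i$, but they do not treat general denominators or feasible regions.

## 2 Generalized Fractional Programming and the Hilbert Metric

Let $X\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $I$ be a finite index set. We consider

$$\lambda^*:=\min_{x\in X}p(x),\qquad p(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)}.\tag{P}$$

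The range of the objective is $V:=\max_Xp-\lambda^*$. Throughout, $\kappa\ge3$, and $C$ denotes an absolute constant that may change between occurrences.

**Assumption 2.1** *On an open convex set containing $X$, the functions $f_i$ are finite and convex and the functions $g_i$ are finite and concave. For every $i$ we have $g_i>0$ on $X$ and $\max_Xg_i\le\kappa\min_Xg_i$. Moreover, one of the following holds.*

1. *All $f_i$ are nonnegative on $X$. In this case we put $\lambda_-:=0$.*
2. *All $g_i$ are affine. In this case we put $\lambda_-:=-\infty$.*

In both cases $\lambda^*\ge\lambda_-$. An *evaluation* at $x\in X$ returns some index $i$ with $f_i(x)/g_i(x)=p(x)$, together with affine functions $a\le f_i$ and $b\ge g_i$ that are exact at $x$. This is the usual information of values, a subgradient and a supergradient. By Assumption 2.1,

$$a-\lambda b\le f_i-\lambda g_i\quad\text{on }X\text{ for every real }\lambda\ge\lambda_-.\tag{2.1}$$

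For $0<\delta<1$, let $Q(X,\kappa,\delta)$ be the least $T$ for which some deterministic method, evaluating successively at $x_1,\dots,x_T$, guarantees

$$\min_{t\le T}p(x_t)-\lambda^*\le\delta V$$

for every instance satisfying Assumption 2.1 and all admissible replies. The method may know $X$, $\kappa$ and $\delta$. Allowing it to return an unevaluated point changes $Q$ by at most one.

We next introduce the geometry. Let $\mathcal A$ be the set of nonzero affine functions that are nonnegative on $X$. The *Hilbert metric* on $\operatorname{int}X$ is

$$d_X(x,y):=\ln\sup_{h,b\in\mathcal A}\frac{h(y)\,b(x)}{h(x)\,b(y)}.$$

For interior $x$, the set $\mathcal A_x:=\{h\in\mathcal A:h(x)=1\}$ is compact, convex and $n$-dimensional, so the supremum is attained. Let $o$ be the centroid of $X$. A classical inequality [Bonnesen and Fenchel, 1934] gives

$$\max_Xh\le(n+1)h(o)\qquad(h\in\mathcal A).\tag{2.2}$$

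For $0<\tau\le1$, put $X_\tau:=(1-\tau)X+\tau o$. Let $M(S,r)$ be the least number of closed Hilbert balls of radius $r$ that cover $S$, and define

$$H_X(\kappa):=\ln M(X_{1/\kappa},1).$$

On the segment from $o$ towards a boundary point, $d_X(o,\cdot)$ takes every value in $[0,\ln(1/\tau)]$ within $X_\tau$. Hence

$$M(X_\tau,r)\ge\frac{\ln(1/\tau)}{2r}.\tag{2.3}$$

We need two elementary properties of the metric.

**Lemma 2.1** *Let $\psi\ge0$ and $g>0$ be concave on $X$. For $y,z\in\operatorname{int}X$,*

$$\frac{\psi(z)}{g(z)}\ge e^{-d_X(y,z)}\frac{\psi(y)}{g(y)}.$$

*Proof.* Take an affine $h\ge\psi$ that is exact at $z$, and an affine $b\ge g$ that is exact at $y$. If $h=0$, then $\psi=0$. Otherwise $h,b\in\mathcal A$, and

$$\frac{\psi(z)}{g(z)}\ge\frac{h(z)}{b(z)}\ge e^{-d_X(y,z)}\frac{h(y)}{b(y)}\ge e^{-d_X(y,z)}\frac{\psi(y)}{g(y)}.\qquad\square$$

**Lemma 2.2** *Let $0<r\le1$. A Hilbert ball of radius $R$ can be covered by at most $(5e^R/r)^{n+1}$ balls of radius $r$. Moreover, for $0<\tau'\le\tau\le1/2$,*

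$$M(X_{\tau'},r)\le M(X_\tau,1)\left(\frac{10e\tau}{\tau'r}\right)^{n+1}.\tag{2.4}$$

*Proof.* Let $x$ be the center of the ball. Give the $(n+1)$-dimensional dual of the space of affine functions the norm $\|v\|:=\max_{h\in\mathcal A_x}|v(h)|$. For $y$ in the ball, define

$$v_y(h):=\frac{h(y)}{\min_{b\in\mathcal A_x}b(y)}.$$

Then $1\le v_y(h)\le e^R$ on $\mathcal A_x$. If $\|v_y-v_z\|\le r/2$, then $v_y(h)/v_z(h)$ and its reciprocal are at most $1+r/2$ on $\mathcal A_x$, so $d_X(y,z)\le r$. By comparison of volumes, a maximal $r/2$-separated family of vectors $v_y$ has at most $(1+4e^R/r)^{n+1}$ members. This proves the first claim.

For $x\in X$, put $y=(1-\tau)x+\tau o$ and $y'=(1-\tau')x+\tau'o$. Every $h\in\mathcal A$ satisfies $1/2\le h(y)/h(y')\le\tau/\tau'$, so $d_X(y,y')\le\ln(2\tau/\tau')$. Now apply the first claim with $R=1+\ln(2\tau/\tau')$. □

## 3 The Centerpoint Approach

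Birbil, Frenk and Zhang observe that a Dinkelbach step only requires a member of the set $\{x\in X:\max_i(f_i(x)-\lambda g_i(x))<0\}$, and that the minimizer of the auxiliary problem need not be the best member. We keep an outer approximation of this set and select a central member of it.

By the theorem of Rado [1946], every nonzero finite Borel measure on $\mathbb R^n$ has a *centerpoint*: a point such that each closed half-space containing it carries at least a fraction $1/(n+1)$ of the total mass. If the measure is concentrated on $\operatorname{int}X$, then separation shows that its centerpoints belong to $\operatorname{int}X$.

### 3.1 The General Case

We first construct a measure that depends on $X$ alone. For integers $l,s\ge1$, take the largest integer $j\ge0$ with $M(X_{2^{-j}},2^{-l})\le2^s$. It exists by (2.3) and because $X_1=\{o\}$. Let $Z_{l,s}$ be the set of centers of such a covering. Give each point of $Z_{l,s}$ the mass

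$$\frac{2^{-l-s}}{s(s+1)},$$

and let $\nu$ be the sum of these masses over all $l$ and $s$. Then $\nu(\mathbb R^n)\le1$.

**Algorithm 3.1** Centerpoint method with tolerance $\varepsilon>0$

1. Set $L_0:=\operatorname{int}X$ and $k:=1$.
2. Select a centerpoint $x_k$ of the restriction of $\nu$ to $L_{k-1}$. Evaluate at $x_k$, obtaining $a_k$, $b_k$ and $\lambda_k:=p(x_k)$.
3. Set $\mu:=\min_{t\le k}\lambda_t-\varepsilon$. If $\mu<\lambda_-$, or if the set $\{x\in X:a_t(x)\le\mu b_t(x),\ t\le k\}$ is empty, return the best point evaluated.
4. Set $L_k:=\{x\in L_{k-1}:a_k(x)<\lambda_kb_k(x)\}$, increase $k$ by one and go to Step 2.

Neither $\kappa$ nor $V$ occurs in the algorithm. For a polytope, the test in Step 3 is a linear program. The next lemma shows that the test is valid, and that it can fail only while a whole Hilbert ball survives.

**Lemma 3.1** *Let Assumption 2.1 hold, and put $\delta:=\varepsilon/(V+\varepsilon)$. If the algorithm stops, the returned point $x$ satisfies $p(x)<\lambda^*+\varepsilon$. If it does not stop at iteration $k$, then for every $0<\tau\le\delta/(3\kappa)$ the set $L_k$ contains a Hilbert ball of radius $\delta/3$ centered in $X_\tau$.*

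*Proof.* Suppose that $\mu\ge\lambda^*$. Then $\mu\ge\lambda_-$, and by (2.1) an optimal solution belongs to the set in Step 3. Hence the algorithm stops only if $\mu<\lambda^*$, which proves the first claim.

Suppose now that it does not stop, and take $x'$ in the set of Step 3. Put $W:=V+\varepsilon$ and $y:=(1-\tau)x'+\tau o$. Fix $t\le k$, let $i$ be the index returned at $x_t$, and put $c:=a_t-\mu b_t$. Since $\mu\ge\lambda_-$ and $\mu\ge\lambda^*-\varepsilon$, relation (2.1) gives

$$c\le f_i-\mu g_i\le Wg_i\quad\text{on }X.$$

Thus $\psi:=Wg_i-c$ is concave and nonnegative. As $c$ is affine and $c(x')\le0$,

$$c(y)\le\tau Wg_i(o)\le\tau\kappa Wg_i(y)\le\tfrac\delta3Wg_i(y).$$

For $d_X(y,z)\le\delta/3$, Lemma 2.1 now yields

$$\frac{\psi(z)}{g_i(z)}\ge e^{-\delta/3}\left(1-\tfrac\delta3\right)W\ge\left(1-\tfrac{2\delta}3\right)W.$$

Therefore $c(z)\le\frac23\varepsilon g_i(z)<\varepsilon b_t(z)$. Since $\lambda_t\ge\mu+\varepsilon$, this gives $a_t(z)<\lambda_tb_t(z)$. The argument applies to every $t\le k$, so $z\in L_k$. □

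**Theorem 3.1** *Let Assumption 2.1 hold, and put $H:=H_X(\kappa)$ and $\delta:=\varepsilon/(V+\varepsilon)$. Algorithm 3.1 is well defined and returns an $\varepsilon$-optimal point after at most*

$$(n+1)\bigl(H+2\ln(1+H)\bigr)+Cn^2\ln(2/\delta)\tag{3.1}$$

*evaluations. An expression of the same form bounds $Q(X,\kappa,\delta)$ for every $0<\delta<1$.*

*Proof.* Choose integers $j$ and $l$ such that

$$\tau:=2^{-j}\in\left(\frac\delta{6\kappa},\frac\delta{3\kappa}\right],\qquad r:=2^{-l}\in\left(\frac\delta6,\frac\delta3\right].$$

Let $s\ge1$ be the least integer with $M(X_\tau,r)\le2^s$. By (2.4),

$$s\ln2\le H+(n+1)\ln(360e/\delta^2)+\ln2.\tag{3.2}$$

The balls of radius $r$ around $Z_{l,s}$ cover $X_\tau$. If the algorithm does not stop at iteration $k$, then by Lemma 3.1 the set $L_k$ contains a point of $Z_{l,s}$. In particular $\nu(L_k)>0$, so the next centerpoint exists.

The set $\{a_t\ge\lambda_tb_t\}$ is a closed half-space containing $x_t$, or the whole space. Each iteration therefore removes at least a fraction $1/(n+1)$ of the remaining mass, and

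$$\frac{2^{-l-s}}{s(s+1)}\le\nu(L_k)\le e^{-k/(n+1)}.$$

Taking logarithms and using (3.2) proves (3.1).

The points $x_k$ do not depend on $\varepsilon$. To bound $Q$, generate them without the stopping test for as long as $\nu(L_k)>0$. If $V>0$, apply the result just proved with $\varepsilon=\delta V$, for which $\varepsilon/(V+\varepsilon)\ge\delta/2$. If $V=0$, one evaluation suffices. □

### 3.2 The Polyhedral Case

For polytopes the entropy $H_X(\kappa)$ grows very slowly.

**Lemma 3.2** *If $X$ is a polytope with $N$ facets, then $H_X(\kappa)\le n\ln(CN\ln\kappa)$.*

*Proof.* Write $X=\{x:s_j(x)\ge0,\ j\le N\}$, with $s_j$ affine and $s_j(o)=1$. By Farkas' lemma and the boundedness of $X$, every $h\in\mathcal A$ is a nonnegative combination of the $s_j$. A set on which each $s_j$ varies by a factor of at most $e^{1/2}$ therefore has Hilbert diameter at most one.

By (2.2), we have $1/\kappa\le s_j\le n+1$ on $X_{1/\kappa}$. Draw the hyperplanes $s_j=e^{k/2}$ for all $j$ and all integers $k$ with $e^{k/2}$ in this range. There are at most $NP$ of them, where $P:=\lceil2\ln((n+1)\kappa)\rceil+1\le Cn\ln\kappa$. They divide $\mathbb R^n$ into at most

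$$\sum_{i\le n}\binom{NP}{i}\le(eNP/n)^n$$

cells. The closure of each cell meets $X_{1/\kappa}$ in a set of diameter at most one. □

**Corollary 3.1** *Under Assumption 2.1, on a polytope with $N$ facets, Algorithm 3.1 finds and certifies an $\varepsilon$-optimal point with*

$$O\Bigl(n^2\bigl(\ln\ln\kappa+\ln N+\ln(1+V/\varepsilon)\bigr)\Bigr)$$

*evaluations. Also, $Q(X,\kappa,\delta)\le Cn^2\ln(N\delta^{-1}\ln\kappa)$.*

**Example 3.1** Growth and efficiency models maximize $\min_iu_i(x)/g_i(x)$ over a polytope, with $u_i$ concave and nonnegative and $g_i$ affine and positive. Taking $f_i=-u_i$ gives $p\le0$, so $V\le|\lambda^*|$. The method thus reaches a fraction $1-\delta$ of the optimum without any assumption on the size of the ratios.

Suppose that $X$ and the $g_i$ have rational data of total encoding length $L$. The extreme values of $g_i$ occur at vertices, so $\ln\kappa$ is bounded by a polynomial in $L$. Hence $O(n^2\ln(L/\delta))$ evaluations suffice. For fixed $n$ this is logarithmic in $L$, while the center of gravity bound is polynomial in $L$.

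## 4 Limits on Performance Improvement

We now prove the lower bounds. As usual, the instance is constructed while the method runs. Since evaluations reveal function values, later parts of the construction must stay invisible at earlier points. The next lemma achieves this with nearly flat ratios.

**Lemma 4.1** *Fix $T\ge1$. Suppose that, on receiving arbitrary points $x_1,\dots,x_T\in X$ one at a time, we can respond with affine functions $h_t,b_t$, positive on $X$, such that*

1. *$h_t(x_t)=b_t(x_t)$ and $\max_Xb_t\le\kappa\min_Xb_t$ for every $t$;*
2. *at the end, some $z\in X$ satisfies $h_t(z)\ge2Tb_t(z)$ for every $t$.*

*Then $Q(X,\kappa,\delta)>T$ for every $\delta<1/2$.*

*Proof.* Define

$$r_t:=1-\frac{t-1+h_t/b_t}{2T},\qquad f_t:=\max\{0,r_tb_t\},\qquad g_t:=b_t.$$

The product $r_tb_t$ is affine, so Assumption 2.1 holds. We have $r_t(x_t)=1-t/(2T)\ge1/2$, whereas $r_l<1-t/(2T)$ throughout $X$ for $l>t$. The evaluation at $x_t$ can therefore be answered from the first $t$ ratios alone.

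For the completed instance, $0\le p\le1$ and $p(z)=0$. Thus $p(x_t)-\lambda^*\ge1/2>\delta V$ for every $t$. □

Ratios with proportional denominators can be merged by rescaling and taking the maximum of their numerators. In this way the next construction uses only $n+1$ ratios, whose affine denominators may be disclosed in advance.

### 4.1 Polytopes

**Theorem 4.1** *For every $n$-dimensional polytope $X$ and every fixed $0<\delta<1/2$,*

$$\frac{n(n+1)}2\le\liminf_{\kappa\to\infty}\frac{Q(X,\kappa,\delta)}{\ln\ln\kappa}\le\limsup_{\kappa\to\infty}\frac{Q(X,\kappa,\delta)}{\ln\ln\kappa}\le n(n+1).$$

*For the unit cube and the standard simplex, there is an absolute constant $C_0$ such that*

$$\tfrac14n^2\ln\ln\kappa\le Q(X,\kappa,\delta)\le Cn^2\ln\ln\kappa$$

*whenever $0<\delta<1/2$ and $\ln\kappa\ge\max\{(2n)^{C_0},1/\delta\}$.*

*Proof.* The upper bounds follow from Theorem 3.1 and Lemma 3.2. For the lower bounds we maintain a finite set of candidates for the point $z$ in Lemma 4.1.

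*Coordinates.* Choose faces $F_0\subset F_1\subset\dots\subset F_n=X$ with $\dim F_j=j$. Let $F_0=\{v_0\}$, and pick $v_j\in F_j\setminus F_{j-1}$ for $j\ge1$. Let $\xi_j\in\mathcal A$ vanish in $X$ exactly on $F_{j-1}$, and scale it so that $\xi_j(v_j)=1$. In the barycentric coordinates $\beta_0,\dots,\beta_n$ of the simplex with vertices $v_0,\dots,v_n$,

$$\xi_j=\beta_j+\sum_{i>j}\xi_j(v_i)\beta_i\qquad(1\le j\le n).$$

This system and its inverse are unit triangular. Hence $\xi_1,\dots,\xi_n$ are affine coordinates, and for some $\gamma>0$,

$$0\le\xi_1\le\gamma,\quad0\le\xi_{j+1}\le\gamma\xi_j\ \ (j<n)\quad\Longrightarrow\quad x\in X.\tag{4.1}$$

Below we use only (4.1) and the nonnegativity of the coordinates on $X$. For the cube and the simplex we may thus take the standard coordinates and $\gamma=1/2$.

*Candidates.* Put

$$\eta:=\frac2\kappa\max_j\max_X\xi_j,\qquad\ell_0:=1,\qquad\ell_j:=\xi_j+\eta.$$

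Each $\ell_j$ is positive and varies by a factor of at most $\kappa$ on $X$. Given $T$, put

$$B:=\max\{2/\gamma,\ (2T(n+1))^2\},\qquad K:=\left\lfloor\frac{\ln(1/(2\eta))}{n\ln B}\right\rfloor.$$

We shall verify the hypotheses of Lemma 4.1 whenever $K\ge1$ and

$$T<\frac{n(n+1)}2\ln K-n^2\ln(33n^4).\tag{4.2}$$

Initially, let $Z$ consist of the $K^n$ points with

$$\ell_j(z)=B^{-k_j},\qquad k_j\in\{(j-1)K+1,\dots,jK\},\quad1\le j\le n.$$

They satisfy $\ell_j(z)\ge2\eta$, so $\ell_j(z)/2\le\xi_j(z)\le\ell_j(z)$. By (4.1) they lie in $X$.

We also maintain an index set $D$, initially $\{0,\dots,n\}$, such that the quotients $\ell_i(z)/\ell_j(z)$ with $i,j\in D$ determine $z$ within $Z$. Each quotient takes at most $A:=2nK+1$ values. With $d:=|D|-1$ this gives

$$|Z|\le A^d.\tag{4.3}$$

*Responding to $x_t$.* Put $w_j:=\ell_j/\ell_j(x_t)$ and $\zeta:=1/(11n^3)$. Say that $z$ *ties* two distinct indices $i,j$ if

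$$B^{-1/2}<w_i(z)/w_j(z)<B^{1/2}.$$

The quotient $\ell_i(z)/\ell_j(z)$ is an integer power of $B$. It is therefore the same for all candidates that tie $i$ and $j$.

As long as some pair $i,j\in D$ is tied by at least a fraction $\zeta$ of $Z$, keep only those candidates and delete $j$ from $D$. We call this a *reduction*. It preserves the defining property of $D$, and at most $n$ reductions occur in the entire run.

When no reduction applies, suppose that $d\ge1$, as we verify below. Choose $i\in D$ such that $w_i(z)$ is the strictly largest of the $w_j(z)$, $j\in D$, for at most a fraction $1/(d+1)$ of $Z$. Discard those candidates, and also all candidates that tie $i$ with another index in $D$. The surviving fraction is at least

$$\frac d{d+1}-n\zeta\ge e^{-1/d},\tag{4.4}$$

because

$$\frac d{d+1}-e^{-1/d}=\frac{e^{1/d}-1-1/d}{(1+1/d)e^{1/d}}\ge\frac1{4ed^2}\ge\frac1{11n^2}.$$

Respond with

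$$b_t:=w_i,\qquad h_t:=\frac1{n+1}\sum_{j=0}^nw_j.$$

Both functions equal one at $x_t$. Every survivor has $w_j(z)\ge\sqrt B\,w_i(z)$ for some $j$, and hence $h_t(z)\ge2Tb_t(z)$.

*Survival.* Define

$$\Phi(s):=\int_0^s\left\lceil\frac\sigma{\ln A}\right\rceil d\sigma.$$

By (4.3), the slope of $\Phi$ on $(0,\ln|Z|)$ is at most $d$. By (4.4), a response therefore lowers $\Phi(\ln|Z|)$ by at most one. A reduction lowers it by at most $n\ln(11n^3)$. Its initial value is

$$\Phi(n\ln K)\ge\Phi(n\ln A)-n^2\ln(A/K)\ge\frac{n(n+1)}2\ln K-n^2\ln(3n).$$

Under (4.2), it stays positive through $T$ responses and all reductions. Thus $|Z|\ge2$ and $d\ge1$ throughout, and Lemma 4.1 gives $Q>T$.

For fixed $X$ and $T=O(\ln\ln\kappa)$, we have $\ln K=(1-o(1))\ln\ln\kappa$. Relation (4.2) then gives the lower limit. For the cube and the simplex, take $T=\lfloor\frac14n^2\ln\ln\kappa\rfloor$. Then $B\le(n^3\ln\ln\kappa)^2$. If $C_0$ is large enough, we have $K\ge(\ln\kappa)^{3/4}$ and $\frac18\ln\ln\kappa>\ln(33n^4)$, so (4.2) holds. □

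### 4.2 Arbitrary Convex Bodies

The entropy in Theorem 3.1 also gives a lower bound on every feasible region.

**Theorem 4.2** *Let $\kappa\ge2(n+1)$, $0<\delta<1/2$ and $Q:=Q(X,\kappa,\delta)$. Then*

$$H_X(\kappa)\le Cn\bigl(Q\ln(2Q)+\ln n\bigr).$$

*Consequently, for fixed $n$ and $\delta$ and large $H=H_X(\kappa)$, we have $Q=\Omega(H/\ln H)$ and $Q=O(H)$, uniformly in $X$.*

*Proof.* Put $T:=Q$, $\tau:=(n+1)/\kappa$ and $\pi(x):=(1-\tau)x+\tau o$. For $h\in\mathcal A$, relation (2.2) shows that $h\circ\pi$ is positive and varies by a factor of at most $\kappa$ on $X$.

Let $R:=\ln(8T)$, and let $Z_0\subset X_\tau$ be a maximal set with pairwise Hilbert distances greater than $2R$. By Lemma 2.2,

$$M(X_\tau,1)\le|Z_0|\,(320T^2)^{n+1}.\tag{4.5}$$

Start with $Z:=Z_0$. Given $x_t$, put $q:=\pi(x_t)$. In the norm whose unit ball is $\mathcal A_q-\mathcal A_q$, the set $\mathcal A_q$ has a $1/(8T)$-net $\mathcal N\subset\mathcal A_q$ with at most $(24T)^n$ elements.

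All but at most one $z\in Z$ satisfy $d_X(q,z)>R$. For such a point, put $m_z:=\max_{h\in\mathcal A_q}h(z)$. Then $\min_{b\in\mathcal A_q}b(z)<m_z/(8T)$. Passing from an element of $\mathcal A_q$ to a nearest element of $\mathcal N$ changes its value at $z$ by at most $m_z/(8T)$. Hence there are $h,b\in\mathcal N$ with

$$h(z)\ge\tfrac78m_z,\qquad b(z)\le\frac{m_z}{4T},$$

and so $h(z)\ge2Tb(z)$.

If $|Z|\ge2$, one pair $(h,b)$ therefore serves at least $|Z|/(2(24T)^{2n})$ candidates. Keep those candidates, and respond with $h_t:=h\circ\pi$ and $b_t:=b\circ\pi$.

If $|Z_0|\ge(2(24T)^{2n})^T$, some candidate $z$ survives all $T$ rounds. Lemma 4.1, applied with the point $\pi^{-1}(z)$, would then give $Q>T$, a contradiction. Thus $\ln|Z_0|\le CnT\ln(2T)$. Combining this with (4.5), and with (2.4) for $\tau'=1/\kappa$ and $r=1$, proves the inequality. The upper bound on $Q$ is Theorem 3.1. □

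By (2.3), it follows that $Q(X,\kappa,\delta)\to\infty$ as $\kappa\to\infty$ for every $X$ and every $\delta<1/2$. The influence of the denominators can never be removed entirely.

### 4.3 The Euclidean Ball

On the ball the classical bound has the right order. We write $|\cdot|$ for the Euclidean norm.

**Theorem 4.3** *Let $X$ be the Euclidean unit ball, with $n\ge2$. If $\kappa\ge(264n)^2$ and $1/\kappa\le\delta\le1/(36n)$, then $Q(X,\kappa,\delta)=\Theta(n\ln\kappa)$, with absolute constants.*

*Proof.* We first recall the upper bound. Let $x^*$ be optimal. The convexity of $f_i-\lambda^*g_i$ shows that $p\le\lambda^*+\delta V$ on $x^*+(\delta/\kappa)(X-x^*)$. By (2.1), this set survives all cuts $a_t<\lambda_tb_t$ until the required accuracy is reached. A cut through the centroid removes at least a fraction $1/e$ of the volume [Grünbaum, 1960], so $O(n\ln(\kappa/\delta))$ evaluations suffice.

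For the lower bound we repeat the sign-fixing construction of Nemirovski and Yudin [1983] at decreasing scales along the sphere. Put $d:=n-1$, and write

$$x=(x',x_n),\qquad w:=1+x_n,\qquad v:=1-x_n.$$

On $X$ we have $wv\ge|x'|^2$. For $w>0$, put $u:=x'/w$ and $\omega:=v/w-|u|^2\ge0$.

*The instance.* Let $\gamma:=10^{-5}$ and $s_j:=\gamma^j$. For $0\le j<J$ we shall choose centers $c_j\in\mathbb R^d$, starting with $c_0=0$, and signs $\sigma_{jk}$. Define

$$\varphi_j(y):=\max\Bigl\{\|y\|_\infty-4,\ 1+\max_{k\le d}\sigma_{jk}y_k\Bigr\},$$

$$g_j:=v-2c_j^\top x'+(|c_j|^2+ds_j^2)w,\qquad f_j:=\max\Bigl\{0,\ g_j+s_j^2\,w\,\varphi_j\Bigl(\frac{u-c_j}{s_j}\Bigr)\Bigr\}.$$

After multiplying out $w$, the function $f_j$ is a maximum of affine functions of $x$, and this defines it on $\mathbb R^n$. With $y=(u-c_j)/s_j$, we have

$$\frac{f_j}{g_j}=\max\{0,1+\rho_j\},\qquad\rho_j:=\frac{s_j^2\varphi_j(y)}{\omega+s_j^2(|y|^2+d)}\le2.$$

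Hence $V\le3$.

*The replies.* Divide the evaluations into $J$ blocks of length $d$. At a point in block $j$, select, among the coordinates whose sign is still free, one with the largest $|y_k|$. Fix $\sigma_{jk}$ so that $\sigma_{jk}y_k=|y_k|$. This determines $\varphi_j(y)$ and an active piece, whatever signs are chosen later, and

$$\varphi_j(y)\ge\max\{1,\|y\|_\infty-4\}\ge\frac{\|y\|_\infty+5}{10}.\tag{4.6}$$

Reply using the ratios $0,\dots,j$. At the single point with $w=0$, all ratios equal one and all pieces of $\varphi_0$ are active. There we reply with a piece coming from $\|y\|_\infty-4$ in ratio $0$, and we fix a free sign arbitrarily.

At the end of block $j$, choose $y^*$ with $-\sigma_{jk}y_k^*\in[2,3]$ for all $k$, at distance at least $\sqrt d/9$ from every vector $y$ met in that block. This is possible because a ball of that radius has volume at most $(\sqrt{2\pi e}/9)^d<2^{-d}$. Put $c_{j+1}:=c_j+s_jy^*$.

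*Consistency.* For $j<l\le J$, the vector $y^l:=(c_l-c_j)/s_j$ satisfies $\|y^l-y^*\|_\infty\le1/90$. At a point of block $j$ we therefore have $|y-y^l|\ge\sqrt d/10$ and $|y^l|\le3.1\sqrt d$. It follows that

$$|y|^2+d\le1124\,|y-y^l|^2.$$

For $j<l<J$, relation (4.6) also gives

$$s_l\,\varphi_l\Bigl(\frac{u-c_l}{s_l}\Bigr)\le\|u-c_l\|_\infty+s_l\le10s_j\varphi_j(y).$$

Together these inequalities yield $\rho_l\le11240\gamma\rho_j<\rho_j$. Later ratios are thus inactive at that point, and the replies are valid.

*The error.* Every evaluated point has $p\ge1$. At the boundary point with $u=c_J$ and $\omega=0$, we have $\varphi_j(y^J)\le-0.9$, so $\rho_j\le-1/(12d)$ for every $j$. The error after $dJ$ evaluations is therefore at least $1/(12d)>\delta V$.

Finally, $|c_j|\le3.1\sqrt d$ gives $g_j\le24d$ on $X$. Since $g_j\ge(\sqrt v-|c_j|\sqrt w)^2+ds_j^2w$, we also have

$$2=v+w\le2(\sqrt v-|c_j|\sqrt w)^2+21dw\le21g_j/s_j^2.$$

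Thus $g_j$ varies by a factor of at most $264n/s_j^2$. We may take $J=1+\lfloor\frac1{10}\log_{10}(\kappa/(264n))\rfloor$, which gives $Q>(n-1)\log_{10}(\kappa)/20$. □

### 4.4 Additional Remarks

One may allow an evaluation to reveal the values and subdifferentials of all numerators and denominators. The upper bounds clearly remain valid. The following result shows that the double logarithm is still needed, and that the disc is still exponentially harder than the square.

**Proposition 4.1** *Let $0<\delta\le1/10$ be fixed. With these stronger evaluations, a deterministic method needs in the worst case at least $(1-o(1))\ln\ln\kappa$ evaluations for two ratios on an interval, and $\Omega(\ln\kappa/\ln\ln\kappa)$ evaluations for a single ratio on the unit disc.*

*Proof.* For the interval, use the construction of Theorem 4.1 with $n=1$, merged into two ratios. The pieces $r_t$ of one ratio are strictly increasing, and those of the other are strictly decreasing. At $x_t$, later pieces of the same ratio lie below $r_t$. Since $r_t(z)<r_t(x_t)$, a later piece of the other ratio is smaller at $x_t$ than at $z$, and hence negative at $x_t$. Both numerators are therefore determined near $x_t$ at time $t$.

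For the disc, put $s_t:=(100T)^{-t}$ and start from any unit vector $u_0$. Given $x_t$, choose a unit vector $u_t$ with

$$|u_t-u_{t-1}|\le s_{t-1},\qquad|x_t-u_t|\ge s_{t-1}/2.$$

Then $|u_l-u_t|\le2s_t$ for $l\ge t$. The affine functions

$$E_t(x):=2(1-u_t^\top x)=|x-u_t|^2+1-|x|^2$$

satisfy $|\sqrt{E_l}-\sqrt{E_t}|\le|u_l-u_t|$ on the disc. Define

$$f:=\max\Bigl\{0,\ \max_{1\le t\le T}\bigl(2-\tfrac tT\bigr)(E_t-8s_t^2)\Bigr\},\qquad g:=\min_{1\le t\le T}\bigl(1+\tfrac tT\bigr)(E_t+4s_t^2).$$

At $x_t$, for every $l\ge t$, both $E_l-8s_l^2$ and $E_l+4s_l^2$ lie within a factor $1\pm1/(10T)$ of $E_t$. Consecutive weights differ by a factor of at least $1+1/(2T)$. Hence the pieces with $l>t$ are inactive near $x_t$ in both $f$ and $g$, and $p(x_t)>0.4$.

Moreover, $f(u_T)=0$, so $\lambda^*=0$. For all $t$ and $l$ we have $E_t-8s_t^2\le2(E_l+4s_l^2)$, so $V\le4$. Thus $T$ evaluations do not suffice. The denominator varies by a factor of at most $4(100T)^{2T}$, which proves the claim. □

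## 5 Conclusion

We have shown that the number of evaluations forced by small denominators in convex GFP depends on the boundary of the feasible region. At a fixed small relative accuracy it is doubly logarithmic in $\kappa$ on every polytope, with a leading coefficient determined within a factor of two, and it is logarithmic on the ball. In fixed dimension, the Hilbert entropy describes every other case up to a logarithmic factor. A user can obtain a certified solution for any tolerance without solving the concave minimization problem that defines $g_*$.

Three questions remain open. We do not know whether the doubly logarithmic count can be attained with polynomial work per evaluation. We do not know whether the term $n^2\ln(2/\delta)$ in (3.1) is necessary. Finally, we have not determined the dependence on $n$ when all the ratios are revealed.
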